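# The cost of iterations at full precision: π, elementary functions and greatest common divisors in $O(n(\log\log n)^2)$ word operations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study iterations in which every step must be computed with the final accuracy of $n$ bits. The model is a random access machine with words of $O(\log n)$ bits, on which one multiplication by the fast Fourier transform takes $O(n)$ operations. We construct a notation for integers in which the four arithmetic operations, integer square roots, shifts and comparisons are exact and take $O(n(\log\log n)^2/\log n)$ operations each. Preparation of tables and conversion from and to binary take $O(n)$ operations. It follows that $n$ bits of $\pi$, $n$ bits of the elementary functions on fixed compact intervals, greatest common divisors and radix conversions can be computed in $O(n(\log\log n)^2)$ operations, in place of the classical $O(n\log n)$. The same problems have Boolean circuits of size $O(n\log n(\log\log n)^3)$. The results do not cover Turing machines.

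## 1. Introduction

A quadratically convergent iteration needs about $\log\log 1/\varepsilon$ steps to reach the accuracy $\varepsilon$. If each step is computed with this accuracy at cost $c(\varepsilon)$, the total cost is of order $c(\varepsilon)\log\log 1/\varepsilon$. Kacewicz [1] showed that, under a growth condition on $c$, the second factor disappears when the precision is raised gradually. Variable precision arithmetic is one of the settings he proposed. Precision sequences have since been optimized for many other methods, see, e.g., [2,3].

This saving requires an iteration that corrects its own errors, and some important iterations do not. The standard example is the arithmetic-geometric mean
$$(u,v)\mapsto\big((u+v)/2,\ \sqrt{uv}\big).$$
Every point of the positive diagonal is fixed, so a perturbation made in any step changes the limit. The algorithms of Brent [4] and Salamin [5] for $\pi$ and the elementary functions rest on this iteration. For $\varepsilon=2^{-n}$ they cost $O(M(n)\log n)$, where $M(n)$ is the cost of multiplying $n$-bit integers. The factor $\log n$ is precisely $\log\log1/\varepsilon$. The same factor appears for greatest common divisors [6] and radix conversion [7].

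These bounds have been the standard ones for fifty years; see [8] for a recent account of the elementary functions. Reusing Fourier transforms is known to save constant factors [9], and a factor $\log\log n$ in certain problems with precomputation [10]. Larger gains have come only from multiplication itself. On a machine with words of $O(\log n)$ bits, the classical bound $M(n)=O(n)$ [11,12] gives $O(n\log n)$ operations for the problems above. For Boolean circuits, the bound $M(n)=O(n\log n)$ of [13] was recently lowered by Zhou to $O(n(\log n)^{1/2+\eta})$ for every $\eta>0$, see the discussion of Theorem 5.34 in [14]. This gives circuits of size $O(n(\log n)^{3/2+\eta})$.

We show here that almost all of the work in a full-precision step need not be repeated in the next one. In a suitable notation, every arithmetic operation costs at most $O((\log\log n)^2)$ times as much as copying its operands (Theorem 1). Conversion is paid for only at the beginning and at the end. Hence $O(\log n)$ full-precision steps of an iteration built from arithmetic operations and square roots take $O(n(\log\log n)^2)$ word operations (Theorem 2). Measured against the classical cost of one step, the factor $\log\log1/\varepsilon$ falls to $(\log\log\log1/\varepsilon)^2$, with no use of self-correction.

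In Section 5 we apply this to $\pi$, the elementary functions on fixed compact intervals, greatest common divisors and radix conversion. We obtain $O(n(\log\log n)^2)$ word operations, and circuits of size $O(n\log n(\log\log n)^3)$ (Theorem 3). Up to a power of $\log\log n$, this is what the classical algorithms would give if multiplication were as cheap as addition.

The idea is to keep the digits of a number in transformed form, where products are pointwise. The obstacle is carrying, which seems to need the digits themselves. We overcome it by writing the Fourier matrix as the product of a matrix that is cheap to apply and an *integer* multiple of an orthogonal matrix, that is, a scaled orthogonal matrix with integer entries. Carries can then be found by rounding, without inverting the second factor. They are perturbed, but only by an amount that a redundant digit set absorbs.

The integer factor is built from the polynomial transforms of Nussbaumer and Quandalle [15]. Combining such transforms with numerical resampling is the idea of Harvey and van der Hoeven [13], who used it for a single product. Lemma 1 is a version of the familiar splitting into near and far fields, compare [16,17]. What we believe to be new is carrying and exact comparison in transformed form, and the resulting cost bounds.

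## 2. Perturbed iterations in variable precision arithmetic

We consider sequences
$$x_{s+1}=\phi(x_s)+\gamma_s,\qquad \|\gamma_s\|\le\varepsilon=2^{-n},\qquad s=0,1,\dots,k-1. \tag{1}$$
The map $\phi$ is given by a fixed formula made of rational constants, the four arithmetic operations and square roots. We assume that the iterates stay in a fixed compact set $K\subset\mathbb R^d$ on which all denominators are nonzero and all radicands are positive. Fixed-point arithmetic with $n+O(1)$ binary places then gives the accuracy required in (1). The starting point is supplied, and $x_k$ is returned, in binary with this number of places.

### 2.1. The model of cost

Throughout, $\log=\log_2$, $n$ is sufficiently large, and
$$L=\lceil\log n\rceil,\qquad B=2^L,\qquad \ell=\log L.$$
A *word* holds an integer of $O(L)$ bits. A *word operation* is an arithmetic operation, a shift or a comparison on words, or an access to memory. The *cost* of a computation is its number of word operations.

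A procedure is *oblivious* if its operations and addresses do not depend on the data. It may select one of two computed results, since this is arithmetic with one bit. Each operation on words has a Boolean circuit with $O(L\ell)$ gates of fan-in two [13], and fixed addresses become wires. Thus
$$\text{an oblivious procedure of cost } C \text{ yields a circuit of size } O(CL\ell). \tag{2}$$

### 2.2. Vectors and their transforms

The letter $N$ denotes a power of two with $2\le N\le N_0$, where $N_0=O(n/L)$. In particular, $N\le B$. We identify $f\in\mathbb C^N$ with the polynomial $f(z)=\sum_{k<N}f_kz^k$, read indices modulo $N$, and put
$$\hat f_j=f(\omega^j),\qquad \omega=e^{2\pi i/N}.$$
The Euclidean norm is denoted by $\|\cdot\|$. For $|y|=1$, the $N$ roots of $z^N=y$ form a *grid*, and
$$\sum_{z^N=y}|f(z)|^2=N\|f\|^2. \tag{3}$$

Complex numbers are stored in fixed point with $O(L)$ bits. We say that a linear map $A$ *costs* $O(C)$ if, for every constant $a$ and every stored vector $u$ with $\|u\|\le B^a$, we can compute $Au$ with error at most $B^{-a}$ at cost $O(C)$. The implied constant may depend on $a$, and one sufficiently large $a$ will serve for the whole paper. In this sense we may compose a bounded number of maps of norm $B^{O(1)}$. We may also compose up to $L$ unitary maps, because their errors simply add.

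The fast Fourier transform (FFT) and its inverse cost $O(N\log N)$ [11]. Multiplying $f$ by $z^k$ modulo $z^N-1$ multiplies $\hat f_j$ by $\omega^{jk}$, and a single coefficient is given by $f_k=N^{-1}\sum_j\hat f_j\omega^{-jk}$. Both operations cost $O(N)$. They are oblivious even when $k$ is part of the data: form $\omega^k$ from the binary digits of $k$, and then form its powers.

## 3. Operations on transformed vectors

### 3.1. Rotation and truncation

For a sequence $m$, let $mf$ denote the vector with entries $m_kf_k$. The first lemma applies two kinds of multipliers without recovering all of $f$.

**Lemma 1.** *Let $m$ be the indicator of $0\le k<N/2$, or let $m_k=e^{2\pi i\sigma k/N}$ for $0\le k<N$, where $|\sigma|\le1/2$. After a table for $m$ has been prepared at cost $O(NL)$, the map $\hat f\mapsto\widehat{mf}$ costs $O(N\ell)$.*

**Proof.** Let $\kappa$ be the power of two with $L\le\kappa<2L$. Put $W=64\nu\kappa^2L$, where $\nu$ is a large integer constant, so that $\log W=O(\ell)$. We call an error *negligible* if it is at most $B^{-\nu}$ times a power of $B$ independent of $\nu$. If $N\le2W$, two FFTs prove the lemma. Assume that $N>2W$, and put $D=N/(8\kappa)$.

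Call a sequence $P$ *smooth* if $P_k=\sum_{|j|\le W}c_j\omega^{jk}$. In this case
$$(\widehat{Pf})_h=\sum_{|j|\le W}c_j\hat f_{h+j}.$$
We compute this convolution by FFTs on blocks of length $O(W)$. Hence a smooth multiplier with entries of modulus at most $N$ can be applied at cost $O(N\ell)$.

Now let $m$ be any sequence that equals $e^{2\pi i\sigma k/N}$ on an interval $I$ of at most $N$ consecutive integers and vanishes on the remaining residues, with $|\sigma|\le1/2$. Define
$$G_j=\cos^{2W}\frac{\pi j}{N},\qquad \Gamma=\sum_{|j|<N/2}G_je^{-2\pi i\sigma j/N},\qquad \tilde m_k=\frac1\Gamma\sum_{|j|<N/2}G_jm_{k-j}.$$
Pairing $j$ with $-j$ shows that $\Gamma$ is real and $\Gamma\ge G_0=1$. The sequence $G$ is smooth and $G_{N/2}=0$, so $\tilde m$ is smooth. Also $|\tilde m_k|\le N$.

Since $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$, we have $G_j\le B^{-\nu}$ for $D<|j|<N/2$. Suppose that the cyclic distance from $k$ to both end points of $I$ exceeds $D$. Then $m_{k-j}=m_ke^{-2\pi i\sigma j/N}$ for $|j|\le D$, and therefore
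$$|\tilde m_k-m_k|\le2NB^{-\nu}. \tag{4}$$

It remains to apply $m-\tilde m$, which is negligible outside two windows of radius $D$. An index lying in both windows is assigned to one of them. A cyclic shift moves either window to $|k|\le D$. It is therefore enough to do two things at cost $O(N\ell)$:

- read the coefficients $f_k$, $|k|\le D$, from $\hat f$;
- compute $\hat g$ from the coefficients of a vector $g$ supported in $|k|\le D$.

Let $\chi$ be the smooth sequence obtained as above from the indicator of $|k|\le3D$. By (4), up to negligible errors, $\chi_k=1$ for $|k|\le D$, and $\chi_k=0$ for $5D\le|k|\le N/2$. Put $R=8D=N/\kappa$. An FFT of length $R$ costs $O(RL)=O(N)$.

For the first task, compute $\widehat{\chi f}$ and keep every $\kappa$th entry. The result is the transform of length $R$ of the sequence $\sum_{j=0}^{\kappa-1}(\chi f)_{k+jR}$. For $|k|\le D$ this sum differs negligibly from $f_k$, so one inverse FFT suffices.

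For the second task, let $g^\circ$ be the $R$-periodic extension of $g$. Its transform vanishes outside the multiples of $\kappa$, and there it is given by one FFT of length $R$. Finally, $\chi g^\circ$ differs negligibly from $g$.

The entries of $m$ and $G$, and the roots of unity, cost $O(L)$ each by Taylor series and repeated squaring. The rest of the table takes a bounded number of FFTs. □

With the exponential multiplier, Lemma 1 converts the values of a polynomial of degree less than $N$ on one grid into its values on any other prescribed grid. We call this a *rotation*. It is unitary by (3).

### 3.2. An integer factor of the Fourier matrix

**Lemma 2.** *For every $N$ there is an $N\times N$ integer matrix $T_N$ with*
$$T_N^{\mathsf T}T_N=T_NT_N^{\mathsf T}=\tfrac N2\,I, \tag{5}$$
*such that the maps $\hat f\mapsto T_Nf$ and $T_Nf\mapsto\hat f$ cost $O(N\ell^2)$. The tables for all $N\le N_0$ can be prepared at cost $O(n)$.*

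**Proof.** Let $T_2=I$. For $N\ge4$, write $N=rs$ with powers of two $s\le r\le2s$. There is a unique polynomial $F(x,y)$, of degree less than $r$ in $x$ and less than $s$ in $y$, such that $f(z)=F(z,z^r)$. For $0\le k<s$ put
$$e_k=(2k+1)r/s,\qquad g_k(x)=F(x,x^{e_k})\bmod(x^r+1),$$
and define
$$T_Nf=(T_rg_0,\dots,T_rg_{s-1}).$$
By induction, $T_N$ is an integer matrix.

Suppose that we know the values of $f$ on the grid $z^N=-1$. For each of the $s$ roots $y$ of $y^s=-1$, the values at the points with $z^r=y$ are the values of $F(\cdot,y)$ on a grid of length $r$. One rotation for each $y$ gives all the numbers
$$F(\zeta,y),\qquad \zeta^r=-1,\quad y^s=-1. \tag{6}$$
Every such $\zeta$ is a primitive root of unity of order $2r$. Hence $\zeta^{e_k}$ runs exactly once through the roots of $y^s=-1$ as $k$ runs from $0$ to $s-1$. Since $g_k(\zeta)=F(\zeta,\zeta^{e_k})$, the numbers (6) are, after a fixed permutation, the values of $g_0,\dots,g_{s-1}$ on the grid $x^r=-1$.

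This passage is unitary. By (3), $r\sum_k\|g_k\|^2=N\|f\|^2$, and by induction
$$\|T_Nf\|^2=\frac r2\sum_k\|g_k\|^2=\frac N2\|f\|^2.$$
As $T_N$ is a real square matrix, (5) follows.

To compute $T_Nf$ from $\hat f$, rotate to the grid $z^N=-1$ and apply the passage recursively. At length 2, recover the two coefficients from the values at $\pm i$. Since $\log r=\lceil\frac12\log N\rceil$, the recursion has $O(\ell)$ levels. Each level is unitary and consists of a permutation and of rotations of total length $N$, so it costs $O(N\ell)$ by Lemma 1. Running the steps backwards gives the inverse map.

The top level for $N$ uses $O(s)$ multipliers of length $r$ and $O(1)$ of length $N$. The lower levels use the tables for $T_r$. The preparation therefore costs $\sum_NO(NL)=O(N_0L)=O(n)$. □

### 3.3. Exact operations on codes

For $f\in\mathbb Z^N$ we call the integer vector $T_Nf$ the *code* of $f$ of length $N$. Codes are stored exactly, so numerical errors do not pass from one operation to the next.

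**Lemma 3.** *Let integer polynomials with coefficients of modulus $B^{O(1)}$ be given by their codes of length $N$. Each of the following can be done obliviously at cost $O(N\ell^2)$, with polynomial results returned as exact codes.*

(i) *Add, subtract or multiply modulo $z^N-1$; read a coefficient; form a monomial $cz^k$ with integer $|c|\le B^{O(1)}$.*

(ii) *Delete the terms of degree at least $N/2$; pass to length $2N$; pass to length $N/2$ if the degree is less than $N/2$.*

(iii) *Given $f$, find an integer vector $g$ with $\|g-f/B\|_\infty\le N$.*

(iv) *Given $f$, decide whether $B^N-1$ divides $f(B)$.*

**Proof.** For (i) and (ii), pass to Fourier transforms by Lemma 2. There the ring operations are pointwise, and coefficients and monomials are handled as in Section 2.2. Deletion is Lemma 1. Doubling the length takes one rotation, and halving it means keeping every second value. Return by Lemma 2. The true result is integral, so rounding recovers it exactly.

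For (iii), write $T=T_N$. Let $v$ be the vector $2Tf/(NB)$ rounded to integers, and let $g=T^{\mathsf T}v$. This is an integer vector. We never compute it, but by (5) its code is $(N/2)v$. Moreover,
$$\|g-f/B\|=\Big\|T^{\mathsf T}\Big(v-\frac{2Tf}{NB}\Big)\Big\|\le\sqrt{N/2}\,\sqrt N\le N.$$

For (iv), let $q$ be the real polynomial of degree less than $N$ with
$$(B-z)q\equiv f\pmod{z^N-1}.$$
Its transform is $\hat q_j=\hat f_j/(B-\omega^j)$, so we can compute $Tq$ with error at most $B^{-4}$. We answer yes if every computed entry is within $B^{-4}$ of an integer.

Suppose that $f(B)=c(B^N-1)$ with $c\in\mathbb Z$. Then $B-z$ divides $f-c(z^N-1)$ in $\mathbb Z[z]$. Hence $q$ and $Tq$ are integral, and the answer is yes.

Conversely, suppose that the answer is yes. Then $Tq=v+e$ with $v$ integral and $\|e\|_\infty\le2B^{-4}$. By (5),
$$\tfrac N2q=T^{\mathsf T}v+T^{\mathsf T}e,\qquad \|T^{\mathsf T}e\|\le2NB^{-4}\le2B^{-3}.$$
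The remainder of $\frac N2f-(B-z)T^{\mathsf T}v$ modulo $z^N-1$ thus has integer coefficients of modulus at most $2(B+1)B^{-3}<1$. It is therefore zero. Substituting $z=B$ shows that $B^N-1$ divides $\frac N2f(B)$. Since $B^N-1$ is odd, it divides $f(B)$. □

## 4. Transformed numerals and upper bounds on the total cost

Let $t$ be a power of two, and let $X$ be an integer with $|X|\le B^t$. A *numeral of order $t$* for $X$ is the code of length $N=2t$ of any integer polynomial $f$ such that
$$f(B)=X,\qquad \deg f<t,\qquad \|f\|_\infty\le2B^2. \tag{7}$$
It occupies $O(t)$ words.

A numeral is obtained from the digits of $X$ in base $B$ by one FFT and Lemma 2. In the other direction we use Lemma 2, an inverse FFT, and one pass of ordinary carrying. Both conversions cost $O(t(\log t+\ell^2))$. We now show that arithmetic on numerals needs no such conversions.

### 4.1. Carrying, sums and products

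**Lemma 4.** *Let $f$ be an integer polynomial with $\deg f<t$, $|f(B)|\le B^t$ and $\|f\|_\infty\le B^a$, where $a$ is an integer constant. From its code of length $2t$, a numeral of order $t$ for $f(B)$ can be computed at cost $O(t\ell^2)$.*

**Proof.** Take $g$ from Lemma 3(iii), and delete its terms of degree at least $t-1$ by Lemma 3(i),(ii). Form
$$f^*=f+(z-B)g.$$
Then $\deg f^*<t$ and $f^*(B)=f(B)$. Since $N\le B$, we have for $k<t-1$
$$|f^*_k|\le|f_k-Bg_k|+|g_{k-1}|\le H,\qquad H=B^2+B+\|f\|_\infty/B.$$
The condition $|f^*(B)|\le B^t$ now gives $|f^*_{t-1}|\le B+H/(B-1)\le H$. After $a$ repetitions of this step, all coefficients have modulus at most $(B^2+B)B/(B-1)+1\le2B^2$. □

The order of a numeral can be doubled by Lemma 3(ii). To add, subtract or multiply numerals of order $t$, we double their order and apply Lemmas 3(i) and 4. The cost is $O(t\ell^2)$.

We shall also need to split a polynomial (7) at a position $0\le k\le t$:
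$$f=f^-+z^kf^+,\qquad \deg f^-<k,\qquad |f^-(B)|\le3B^{k+1}. \tag{8}$$
To get $f^+$, multiply $f$ by $z^{-k}$ modulo $z^{2t}-1$ and delete the terms of degree at least $t$. Then $f^-$ follows by subtraction.

Splitting allows us to halve the order when $|X|\le B^{t/2}$. Take $k=t/2$. By (8), $|f^+(B)|\le3B+1<B^2/2$. So $f^+(B)$ is determined by its residue modulo $B^2$, which we read from two coefficients. The polynomial $f^-+Bf^+(B)z^{k-1}$ has degree less than $t/2$ and value $X$ at $B$. We halve the length of its code and apply Lemma 4. Repeated doublings or halvings have geometrically varying costs, so any change of order costs $O(t\ell^2)$, where $t$ is the larger order.

### 4.2. Comparisons and shifts

The digits in (7) may cancel over a long range, so a few leading coefficients do not determine the sign. We use Lemma 3(iv) to locate the end of the cancellation.

**Lemma 5.** *From a numeral of order $t$ for $X$, we can compute at cost $O(t\ell^2)$ the sign of $X$, its bit length, and a numeral for $\lfloor2^eX\rfloor$ for any given integer $e$ with $|e|=O(tL)$.*

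**Proof.** We work with integer polynomials $f$ of degree less than $t$ such that
$$|f_k|\le2B^2\quad(k<t-1),\qquad |f_{t-1}|\le B^5. \tag{9}$$
The polynomial in (7) is one of them. Let $t\ge8$, and split $f$ at $k=t/2$. The bound in (8) still holds. From four coefficients, read an integer $c\equiv f^+(B)\pmod{B^4}$ with $|c|\le B^4/2$. Since
$$|f^+(B)-c|\le3B^{t/2+4}<B^{2t}-1,$$
Lemma 3(iv), applied to $f^+-c$, decides whether $f^+(B)=c$.

If $f^+(B)=c$, replace $f$ by $f^-+Bcz^{k-1}$, which has the same value at $B$. Otherwise $|f^+(B)|\ge B^4/2$, and (8) gives
$$f(B)=B^kf^+(B)(1+\theta),\qquad|\theta|\le6B^{-3}.$$
In this case replace $f$ by $f^+$, and add $k$ to a counter $E$ that starts at zero. In both cases (9) holds with $t/2$ in place of $t$. We halve the length of the code and continue.

When $t\le4$, we read the remaining coefficients and compute their value $Y$ at $B$, which occupies $O(1)$ words. There have been at most $L$ rounds, so $X=\lambda YB^E$ with $1/2\le\lambda\le2$. This gives the sign of $X$, and its bit length to within one. The costs of the rounds sum to $O(t\ell^2)$. A bounded number of further sign computations, comparing $|X|$ with powers of two, gives the exact bit length.

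For $e\ge0$, the number $2^e$ is represented by a monomial, and we multiply by it. For $e<0$, write $2^eX=X'/B^k$, where $k=\lceil-e/L\rceil$ and $X'=2^{kL+e}X$. Split a numeral for $X'$, of order at least $k$, at position $k$. Then
$$X'/B^k=f^+(B)+\sum_{j=1}^kf_{k-j}B^{-j}.$$
The terms with $j>3$ contribute less than 1 in modulus. Reading three coefficients thus gives a numeral for an integer $Z$ within 1 of $\lfloor X'/B^k\rfloor$. The signs of $X'-ZB^k$ and $X'-(Z+1)B^k$ determine the correction. □

### 4.3. Quotients and square roots

These two operations can be computed by self-correcting iterations, so the precision sequences of [1] apply. For $a\in[1/4,1]$ and $j\in\{1,2\}$, the iteration
$$x\mapsto x+x(1-ax^j)/j$$
converges quadratically to $a^{-1/j}$. Evaluate step $s$ in fixed point with $\log(1/\delta_s)+O(1)$ places. Near the limit, and uniformly in $a$, the errors satisfy
$$e_s\le\tfrac12Se_{s-1}^2+\tfrac12\delta_s$$
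for a sufficiently large constant $S$. Take $\delta_0=1/(2S)$ and $\delta_s=S\delta_{s-1}^2$, as in [1, (23)]. A starting point with $e_0\le\delta_0$ is determined by a bounded number of leading bits of $a$. By induction, $e_s\le\delta_s=2^{-2^s}/S$.

Suppose that $O(tL)$ correct places are wanted. The $O(\ell)$ steps with $2^s\le L$ are performed directly on words. Each later step takes a bounded number of the operations of Sections 4.1 and 4.2, on numerals of order $O(2^s/L)$. The truncations of $a$ are obtained one from another, starting from the longest. The costs again form a geometric series, with sum $O(t\ell^2)$.

For integers of at most $tL$ bits, scaling by powers of two and one more product now give $X/Y$ or $\sqrt X$ with error less than 1. A bounded number of products and comparisons then gives $\lfloor X/Y\rfloor$ or $\lfloor\sqrt X\rfloor$ exactly.

### 4.4. The total cost

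After each operation we reduce the order of the result as far as its bit length permits. If bounds on the bit lengths are prescribed in advance, we use those bounds instead. All procedures are then oblivious: in each round of Lemma 5, and in each final correction, we compute the alternatives and select one. This proves our main result.

**Theorem 1.** *On a random access machine with words of $O(\log n)$ bits, after a preparation of cost $O(n)$, integers of at most $n$ bits can be stored as numerals with the following properties. Let the operands and the result have at most $b\le n$ bits, and put $t=\lceil b/\log n\rceil$.*

(i) *Each of*
$$X\pm Y,\quad XY,\quad\lfloor X/Y\rfloor,\quad\lfloor\sqrt X\rfloor,\quad\lfloor2^eX\rfloor,\quad\text{the sign of }X,\quad\text{the bit length of }X,$$
*where defined, is computed exactly at cost $O(t(\log\log n)^2)$.*

(ii) *Conversion from or to binary costs $O(t\log t+t(\log\log n)^2)$, which is $O(n)$.*

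(iii) *If the bounds $b$ are prescribed in advance, these procedures are oblivious.*

In any notation, some $b$-bit integers occupy $\Omega(t)$ words. The bound in (i) is thus within a factor $O((\log\log n)^2)$ of the worst-case cost of writing down one such integer.

One step of (1) consists of a bounded number of the operations in (i), on integers of $O(n)$ bits. Only $x_0$ and $x_k$ have to be converted. Applying Theorem 1 with a constant multiple of $n$, we obtain

**Theorem 2.** *Let $\phi$ and $K$ be as in Section 2, and let $\varepsilon=2^{-n}$. Provided that the iterates stay in $K$, $k$ steps of the perturbed iteration (1) can be computed, with binary input and output, in*
$$TC(\varepsilon)=O\Big(n+k\,\frac{n(\log\log n)^2}{\log n}\Big) \tag{10}$$
*word operations.*

In particular, $\log n/(\log\log n)^2$ steps fit within the classical bound $O(n)$ for one step, and $O(\log n)$ steps cost $O(n(\log\log n)^2)$.

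## 5. Application

The operations of Theorem 1 are exact, so existing algorithms can be run on numerals without a new error analysis. Suppose that an algorithm performs $O(n)$ such operations, on integers of lengths $b_1,b_2,\dots$, each $O(n)$, and that
$$\sum_ib_i=O(n\log n). \tag{11}$$
Then $\sum_i\lceil b_i/L\rceil=O(n)$, and the cost on numerals is $O(n\ell^2)$. This bound also covers the preparation, a bounded number of conversions of long integers, and $O(n)$ conversions of single words. We recall three algorithms of this kind.

**Elementary functions.** The algorithms of Brent [4] (for $\pi$, see also [5]) compute $\pi$, $e^x$, $\ln x$, $\sin x$, $\cos x$ and $\arctan x$ with error $2^{-n}$, for $x$ in a fixed compact interval of the domain. For each $b=n,\lceil n/2\rceil,\lceil n/4\rceil,\dots$, they use $O(\log 2b)$ floating-point arithmetic operations and square roots, with mantissas of $O(b)$ bits and exponents of $O(\log n)$ bits. Each floating-point operation is a bounded number of operations from Theorem 1, so (11) holds. The algorithms become oblivious if every loop is run for its maximal number of steps, with the variables left unchanged once its stopping test is met.

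**Greatest common divisors.** Bernstein and Yang [18] find the greatest common divisor of two $n$-bit integers, one of them odd, by a prescribed number $O(n)$ of binary division steps. The transition matrix of $b$ steps is computed by two recursive calls for about $b/2$ steps, and a bounded number of sums, products and shifts of $O(b)$-bit integers. The pattern of these operations does not depend on the data. The recursion has $O(n)$ calls and $O(\log n)$ levels, each of total length $O(n)$, so (11) holds. Powers of two are removed from the input and restored to the output in binary, with $O(n)$ word operations or $O(n\log n)$ gates.

**Radix conversion.** Conversion between binary and a fixed base $\beta$ splits a number in halves recursively, using division or multiplication by the powers $\beta^{2^j}$ [7, Section 1.7]. The lengths are bounded in advance, and the same count gives (11).

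Combining these facts with Theorem 1 and (2), we arrive at the following bounds.

**Theorem 3.** *Each of the following problems can be solved in*
$$O\big(n(\log\log n)^2\big)$$
*operations of a deterministic random access machine with words of $O(\log n)$ bits, including all precomputation:*

(i) *computing $\pi$ with error at most $2^{-n}$;*

(ii) *computing $e^x$, $\ln x$, $\sin x$, $\cos x$ or $\arctan x$ with error at most $2^{-n}$, for an $n$-bit argument in a fixed compact interval of the domain;*

(iii) *computing the greatest common divisor of two positive $n$-bit integers;*

(iv) *converting an $n$-bit integer from binary to a fixed base, or back.*

*Problems* (ii)–(iv) *also have Boolean circuits of size*
$$O\big(n\log n\,(\log\log n)^3\big),$$
*which can be constructed in polynomial time.*

The method has some limits. It does not accelerate a single product of binary integers, where the conversions dominate. It does not give the corresponding bounds for multitape Turing machines, on which we do not know how to perform the permutations of Lemma 2 cheaply enough. The constants are large, and we claim no practical gain. We do not know whether the factor $(\log\log n)^2$ in (10) can be removed.
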